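\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\sat}{sat}

\begin{document}
\title{A Short Convergence Proof for Learning Control\\
with Fractional Barrier Lyapunov Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A barrier Lyapunov function, a fully-saturated learning law and a
discontinuous robust term together give uniform convergence of the
tracking error, by a theorem of Sun. The setting requires zero initial
error, a stable nominal system, a known bound on the state-dependent
matched uncertainty, and saturation limits that enclose the signal to be
learnt. This paper gives a short proof of the theorem, under
Carath\'eodory conditions and with solutions in Filippov's sense.
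Existence and uniform convergence are both read off one integral
inequality, with no Lyapunov-Krasovskii functional, pointwise limit or
equicontinuity argument. The proof also bounds the sum, over all
iterations, of the squared peak values of the barrier function. For the
smoothed controller the same inequality gives a residual bound on
average over the iterations, and an example with non-Lipschitz
uncertainty shows that the averaging cannot be dropped.
\end{abstract}

\section{Introduction}

Iterative learning control (ILC) uses the repetitions of a finite-time
task to cancel an unknown signal that recurs in each of them. Its
convergence is often established by energy arguments. Passivity of the
error dynamics was used for this purpose in \cite{arimoto92}. The
composite energy function of \cite{xu02} adds an integral of the squared
estimation error to a Lyapunov function. It was adapted to saturated
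inputs in \cite{xu04} and remains in current use \cite{zhang26}.
Fully-saturated learning laws, which confine the estimates to a fixed
set, were studied in \cite{sun06}. The usual energy argument gives
convergence of the tracking error at each instant, or in the mean.
Uniformity is then obtained in a second stage from equicontinuity, for
instance by the Barbalat-like lemma of \cite{sun09}.

Constraints on the error can be enforced with a barrier Lyapunov function
(BLF) \cite{tee09}, as was done for ILC in \cite{xu13}. Fractional BLFs
were proposed in \cite{sun14} and developed by Sun in \cite{sun23}. The
main result there, \cite[Theorem~1]{sun23}, states that under a
discontinuous robust action the closed loop has a solution on the whole
interval at every iteration, and that the error tends to zero uniformly.
Its proof has the two stages just described. After existence is settled,
a Lyapunov-Krasovskii functional gives a pointwise limit. Bounds on the
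control and on the error derivative then make the limit uniform.

In this paper, we show that the inequality which settles existence,
\cite[(29)]{sun23}, settles uniform convergence as well. At the terminal
time, it makes the $L_2$ norms of the increments of the estimate square
summable. At any other time, it bounds the barrier function by a
constant times that norm. The first step is the familiar monotonicity
argument for the proximal point method \cite{rockafellar76}, and is close
to the passivity analysis of \cite{arimoto92}. The second is the
Cauchy-Schwarz inequality. We claim only their combination, which we have
not seen used for this problem. The paper provides:
i) a self-contained proof of \cite[Theorem~1]{sun23}, under assumptions
A1--A3 below, whose only outside ingredient is the standard theorem on
local existence and continuation of solutions;
ii) an explicit bound on the peak errors, from the same argument; and
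iii) an account of what the inequality gives for the continuous action.
The last item is independent of our main aim. It does not reprove the
residual estimate in \cite[Theorem~2]{sun23}, which we show can fail
without further hypotheses.

\section{Barrier Functions Revisited}

Only the following properties of the barrier will matter.

\begin{definition}
A barrier with bound $b_V>0$ is a $C^1$ function $B$ on $[0,b_V)$ such
that $B(0)=0$, $B'>0$, and $B(V)\to\infty$ as $V\to b_V$.
\end{definition}

A barrier has a continuous increasing inverse
$B^{-1}:[0,\infty)\to[0,b_V)$. All the logarithmic and fractional BLFs
of \cite{sun23} are barriers. The one used in its Theorem~1 is
\begin{equation}\label{eq.frac}
B(V)=\frac{b_VV}{b_V-V},\qquad B'(V)=\frac{b_V^2}{(b_V-V)^2}.
\end{equation}

\section{Error-Constrained Learning Control}

\subsection{Error models and control objective}

{\it Error model I.} At iteration $k=0,1,\dots$, the error
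$e_k=x_k-x_d\in\mathbb R^n$ starts from $e_k(0)=0$ and obeys
\begin{equation}\label{eq.model}
\dot e_k=f(e_k,t)+g(e_k,t)\bigl(u_k+\delta w(e_k,t)+\theta(t)\bigr)
\end{equation}
on $[0,T]$, with input $u_k\in\mathbb R^m$. The uncertainty $w$ has been
split into $\theta(t)=w(x_d(t),t)$ and
$\delta w(e,t)=w(x_d(t)+e,t)-\theta(t)$. We assume the following.

\begin{itemize}
\item[A1)] $\|\delta w(e,t)\|\le\rho(e,t)$ for a known function $\rho$.
The functions $f,g,\delta w,\rho$ are continuous in $e$, measurable in
$t$, and bounded on bounded sets.
\item[A2)] There are a $C^1$ function $V(e,t)$ and a class $K_\infty$
function $\alpha_1$ with $V(0,t)=0$ and
\[
V(e,t)\ge\alpha_1(\|e\|),\qquad
\frac{\partial V}{\partial t}+L_fV\le0 .
\]
\item[A3)] The signal $\theta$ and its initial estimate $\theta_{-1}$
are measurable, with values in a compact convex set
$\Theta\subset\mathbb R^m$. The map $\sat$ is the nearest-point
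projection onto $\Theta$, which is componentwise saturation when
$\Theta$ is a box.
\end{itemize}

The objective is to keep $(e_k(t),t)$ in the region
\[
\Omega=\{(e,t)\in\mathbb R^n\times[0,T]:V(e,t)<b_V\}
\]
and to drive $e_k$ to zero uniformly on $[0,T]$.

\begin{remark}
A2 is weaker than \cite[(19)--(20)]{sun23}, and we do not require $\rho$
to vanish at $e=0$. Regularity of the data and the inclusion
$\theta(t)\in\Theta$ are tacit in \cite{sun23}, where they are needed for
local existence and for inequality (28) of that paper. As there, no
Lipschitz condition is imposed, so solutions need not be unique.
\end{remark}

{\it Error model II.} This is the case $f=Ae$, $g=b$, $V=e^TPe$, where
$A$ and $b$ are constant, and $P$ and $-(A^TP+PA)$ are positive definite.

\subsection{Convergence under discontinuous action}

Fix a barrier $B$ and a gain $\gamma>0$. On $\Omega$, define
\[
W=B(V),\qquad z=B'(V)(L_gV)^T .
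\]
A subscript $k$ on $V,W,z,\rho,\delta w$ denotes evaluation at
$(e_k(t),t)$. With the choice \eqref{eq.frac}, the scheme of
\cite{sun23} reads
\begin{align}
u_k&=-\theta_k-\varsigma_k,\label{eq.control}\\
\theta_k&=\sat(\theta_{k-1}+\gamma z_k),\label{eq.learn}\\
\varsigma_k&=\begin{cases}\rho_kz_k/\|z_k\|,&z_k\ne0,\\
0,&z_k=0.\end{cases}\label{eq.sign}
\end{align}

Once $\theta_{k-1}$ is known, the closed loop is an equation
$\dot e=F(e,t)$ with $F$ measurable and locally bounded on $\Omega$.
Since \eqref{eq.sign} is discontinuous, solutions are understood in
Filippov's sense. We use the standard fact \cite[\S7]{filippov88} that
any such equation has a local solution with $e(0)=0$, and that every
solution extends to a maximal one, which either is defined on $[0,T]$ or
has a graph contained in no compact subset of $\Omega$. Below,
``solution'' means maximal solution.

By A1, $F$ is continuous in $e$ where $z\ne0$. A solution therefore
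satisfies \eqref{eq.model}--\eqref{eq.sign} almost everywhere, except
that where $z_k=0$ the term $\varsigma_k$ may be any vector of norm at
most $\rho_k$. In either case $z_k^T\varsigma_k=\rho_k\|z_k\|$, and hence
\begin{equation}\label{eq.robust}
z_k^T(\delta w_k-\varsigma_k)\le0 .
\end{equation}

Write $\|\cdot\|_2$ for the norm of $L_2[0,T]$ and $D$ for the diameter
of $\Theta$, and put
\[
\tilde\theta_k=\theta-\theta_k,\qquad \Delta_k=\theta_k-\theta_{k-1}.
\]

\begin{theorem}\label{thm.main}
Under A1--A3, the system \eqref{eq.model}--\eqref{eq.sign} with
$e_k(0)=0$ has a solution at every iteration, and every solution is
defined on $[0,T]$, with $V_k<b_V$. Whichever solutions are taken,
\begin{equation}\label{eq.sum}
\sum_{k=0}^\infty\Bigl(\max_{[0,T]}W_k\Bigr)^2
\le\frac{\|\tilde\theta_{-1}\|_2^4}{\gamma^2},
\end{equation}
and $e_k\to0$ uniformly on $[0,T]$ as $k\to\infty$.
\end{theorem}

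\begin{IEEEproof}
For any $y$, the segment from $\sat y$ to $\theta(t)$ lies in $\Theta$,
and its point nearest to $y$ is $\sat y$. Thus
$(y-\sat y)^T(\theta-\sat y)\le0$. For $y=\theta_{k-1}+\gamma z_k$ this
says $\gamma z_k^T\tilde\theta_k\le\Delta_k^T\tilde\theta_k$. By the
chain rule and A2, almost everywhere along a solution,
\begin{align}
\dot W_k&\le z_k^T(\tilde\theta_k+\delta w_k-\varsigma_k)\nonumber\\
&\le\gamma^{-1}\Delta_k^T\tilde\theta_k
+z_k^T(\delta w_k-\varsigma_k).\label{eq.dW}
\end{align}
Integrating, with \eqref{eq.robust} and $W_k(0)=0$, gives
\begin{equation}\label{eq.key}
0\le\gamma W_k(t)\le\int_0^t\Delta_k^T\tilde\theta_k\,ds .
\end{equation}

{\it Existence.} Suppose that $\theta_{k-1}:[0,T]\to\Theta$ is given and
measurable, as it is for $k=0$. The integral in \eqref{eq.key} is at most
$D^2T$. Every solution therefore stays in the set
$\{V\le B^{-1}(D^2T/\gamma)\}\subset\Omega$, which is compact by A2, and
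so is defined on $[0,T]$. Now \eqref{eq.learn} defines a measurable
$\theta_k:[0,T]\to\Theta$, and induction applies.

{\it Convergence.} We have $\tilde\theta_{k-1}=\tilde\theta_k+\Delta_k$.
By \eqref{eq.key} at $t=T$, the two summands have a nonnegative inner
product in $L_2$, so
\begin{equation}\label{eq.pyth}
\|\tilde\theta_k\|_2^2+\|\Delta_k\|_2^2\le\|\tilde\theta_{k-1}\|_2^2 .
\end{equation}
Hence $\|\tilde\theta_k\|_2\le\|\tilde\theta_{-1}\|_2$ and
$\sum_k\|\Delta_k\|_2^2\le\|\tilde\theta_{-1}\|_2^2$. The Cauchy-Schwarz
inequality in \eqref{eq.key} gives
\begin{equation}\label{eq.cs}
\gamma\max_{[0,T]}W_k\le\|\tilde\theta_{-1}\|_2\,\|\Delta_k\|_2 .
\end{equation}
Squaring and summing proves \eqref{eq.sum}. Finally, by A2,
$\max\|e_k\|\le\alpha_1^{-1}(B^{-1}(\max W_k))\to0$.
\end{IEEEproof}

With the barrier \eqref{eq.frac}, Theorem~\ref{thm.main} contains
\cite[Theorem~1]{sun23}. The estimates also hold for classical solutions
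whenever these exist, since they too satisfy \eqref{eq.robust}.

Model II needs no separate analysis. The choice $b_V=b_e^2$ and
$B(V)=V/(2(b_V-V))$ gives
\[
z_k=\frac{b_e^2\,b^TPe_k}{(b_e^2-e_k^TPe_k)^2},
\]
which is the signal used for that model in \cite{sun23}.

\begin{remark}
Up to the existence step, the proof follows \cite{sun23}. The saving
comes afterwards. Inequalities \eqref{eq.pyth} and \eqref{eq.cs} replace
the functional and its difference estimate, the pointwise limit, the
bounds on $z_k$, $u_k$ and $\dot e_k$ uniform in $k$, and the compactness
argument that makes the limit uniform. The integral of $\|\Delta_k\|^2$
does appear in the calculation of \cite{sun23}, where it is discarded.
By \eqref{eq.cs}, this term alone controls the error at all instants at
once.
\end{remark}

\begin{remark}
The barrier \eqref{eq.frac} satisfies $B(V)\ge V$. For this barrier and
any $r>0$, \eqref{eq.sum} shows that at most
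\[
\frac{\|\tilde\theta_{-1}\|_2^4}{\gamma^2\alpha_1(r)^2}
\]
iterations have $\max_{[0,T]}\|e_k\|\ge r$. No bound on $f$, $g$ or
$\rho$ enters this count.
\end{remark}

\section{Learning Control with Continuous Action}

To avoid chattering, \cite{sun23} also considers replacing
\eqref{eq.sign} by
\begin{equation}\label{eq.smooth}
\varsigma_k=\frac{\mu_k}{\|\mu_k\|+\epsilon}\rho_k,\qquad
\mu_k=\rho_kz_k,\quad\epsilon>0,
\end{equation}
with the barrier $B(V)=(b_V+1)V/(b_V-V)$. For this action, and for any
barrier, the preceding argument gives the following.

\begin{theorem}\label{thm.smooth}
Under A1--A3, the system \eqref{eq.model}--\eqref{eq.learn},
\eqref{eq.smooth} with $e_k(0)=0$ has a solution at every iteration, and
every solution is defined on $[0,T]$, with $V_k<b_V$. For $N\ge1$ and
$t\in[0,T]$,
\begin{equation}\label{eq.mean}
\frac1N\sum_{k=0}^{N-1}W_k(t)\le\epsilon t
+\frac{\|\tilde\theta_{-1}\|_2^2}{2\gamma N}.
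\end{equation}
For model II, if in addition $\|\delta w(e,t)\|\le l_w\|e\|$ on $\Omega$
for some constant $l_w$, then $e_k\to0$ uniformly on $[0,T]$ for every
$\epsilon>0$.
\end{theorem}

\begin{IEEEproof}
In place of \eqref{eq.robust} we have
\[
z_k^T(\delta w_k-\varsigma_k)\le
\|\mu_k\|-\frac{\|\mu_k\|^2}{\|\mu_k\|+\epsilon}\le\epsilon ,
\]
so \eqref{eq.key} holds with $\gamma\epsilon t$ added on the right. Thus
$V_k\le\bar V:=B^{-1}(D^2T/\gamma+\epsilon T)$, and existence follows as
before. Summing over $k$ and using
$2\Delta_k^T\tilde\theta_k\le
\|\tilde\theta_{k-1}\|^2-\|\tilde\theta_k\|^2$ gives \eqref{eq.mean}.

On $[0,\bar V]$, $B'$ lies between two positive constants. For model II
it follows that $\|z_k\|\le C\|e_k\|$ and $\|e_k\|^2\le CW_k$, with $C$
independent of $k$. Since $z_k^T\varsigma_k\ge0$, the additional
hypothesis bounds the last term of \eqref{eq.dW} by $\lambda W_k$, where
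$\lambda=l_wC^2$. With an exponential weight, as is customary in ILC
\cite{arimoto92}, we obtain
\[
0\le\gamma\exp(-\lambda t)W_k(t)\le
\int_0^t\Delta_k^T\tilde\theta_k\exp(-\lambda s)\,ds .
\]
This is \eqref{eq.key} for the function $\exp(-\lambda t)W_k$ and the
measure $\exp(-\lambda s)\,ds$. The convergence step of
Theorem~\ref{thm.main}, in the weighted $L_2$ norm, gives
$\max W_k\to0$.
\end{IEEEproof}

The proof of \cite[Theorem~2]{sun23} arrives at
$\limsup_kV_k(t)\le\epsilon T$, without averaging and without a Lipschitz
condition. It relies on \cite[Lemma~2]{sun23}, which infers
$\limsup_ks_k\le\bar d$ from $r_k\le r_{k-1}-s_k+\bar d$ for positive
sequences such that $s_k\to0$ whenever $r_k\to0$. That inference fails
when $\bar d=2$ and $(r_k,s_k)$ alternates between $(3,3)$ and $(4,1)$.
The estimate on $V_k$ can fail too. In the next example $\theta_k$ drifts
over many iterations and then produces one large error, much as in the
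bursting of adaptive systems \cite{anderson85}.

\begin{proposition}\label{prop.example}
Let $n=m=1$, $f=-e$, $g=1$, $x_d=0$, $V=e^2$, $T=\gamma=b_V=1$,
$B(V)=2V/(1-V)$, $\Theta=[-2,2]$ and $\theta_{-1}=0$. For each
$\epsilon>0$ there are continuous $w$ and $\rho$, satisfying A1--A3 and
$\rho(0,t)=0$, for which \eqref{eq.model}--\eqref{eq.learn},
\eqref{eq.smooth} has a sequence of classical solutions with $e_k(0)=0$
for all $k$ and $e_k(1)>1/5$ for infinitely many $k$.
\end{proposition}

\begin{IEEEproof}
Here $z(e)=4e/(1-e^2)^2$ maps $(-1,1)$ onto $\mathbb R$. Its inverse
$\zeta$ satisfies $\zeta(0)=0$, $0<\zeta'\le1/4$ and $\zeta(1)>1/5$. Put
$c_0=1$, choose distinct $c_1,\dots,c_p\in(-\epsilon/6,0)$ with sum $-1$,
and extend $c_k$ with period $p+1$. Define
\[
e_k(t)=\zeta(c_kt^2),\qquad \theta_k(t)=(c_0+\dots+c_k)t^2 .
\]
Both have period $p+1$ in $k$. They satisfy \eqref{eq.learn}, because
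$z_k=c_kt^2$ and $0\le\theta_k\le t^2$. Also $e_k(1)>1/5$ whenever $p+1$
divides $k$. It remains to choose $w$ and $\rho$ so that
\eqref{eq.model} holds.

Let $y_k=\dot e_k+e_k+\theta_k$. Since $|c_k|\le1$, we have
$-3t/4\le y_k\le7t/4$. Take continuous functions
$\phi_j:\mathbb R\to[0,1]$ with disjoint compact supports in
$(-\epsilon/6,0)$ and $\phi_j(c_j)=1$. Set
\[
h(e,t)=\sum_{j=1}^p\bigl(y_j(t)-y_0(t)\bigr)\phi_j\bigl(z(e)/t^2\bigr)
\]
for $|e|<1$ and $t>0$, and $h=0$ otherwise. Then $|h|\le3t$, and $h$
vanishes unless $0<|z(e)|<\epsilon/6$. In particular $h$ is continuous.
Moreover, $h(e_k(t),t)=y_k(t)-y_0(t)$ for all $k$.

Put $\rho=2|h|$. Then $|z|\rho\le\epsilon$, so the function
$\varsigma(e,t)$ given by \eqref{eq.smooth}, extended by zero to
$|e|\ge1$, is continuous and satisfies $|\varsigma|\le\rho/2$. Let
$w=y_0+h+\varsigma$. Then $\theta=y_0\in\Theta$ and
$|\delta w|=|h+\varsigma|\le\rho$. Equation \eqref{eq.model} becomes
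$\dot e_k=-e_k-\theta_k+y_0+h(e_k,t)$, which holds by the definition of
$y_k$.
\end{IEEEproof}

\begin{remark}
For $\epsilon<1/25$, these solutions violate
$\limsup_kV_k(T)\le\epsilon T$. The uncertainty is not Lipschitz, which
\cite[Remark~2]{sun23} permits, and it depends on $\epsilon$. The example
does not rule out a residual bound with a plant-dependent constant, or
one that assumes unique solutions. It has no bearing on
Theorem~\ref{thm.main}.
\end{remark}

\section{Conclusion}

Sun's theorem on existence and uniform convergence under the
discontinuous action has been derived from the single inequality
\eqref{eq.key}. Bounding its integrand gives existence, setting $t=T$
makes the increments of the estimate square summable, and the
Cauchy-Schwarz inequality converts this into uniform convergence. The
argument covers both error models and every barrier at once. Under the
continuous action it gives an averaged residual bound, and exact
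convergence for model II with Lipschitz uncertainty.

\end{document}
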